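# Optimal Discrete Transaction Fee Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete fees allow a transaction fee mechanism (TFM) to pay its miner while being dominant strategy incentive-compatible (DSIC) and side-contract-proof (SCP). For integer bids and valuations, Gafni and Yaish bound the revenue of a deterministic DSIC and 1-SCP mechanism by $5k$, where $k$ is the number of allocated bids, and by $k$ if the mechanism is separable. We determine the optimal revenue of deterministic mechanisms without separability, when bids and valuations lie on an arbitrary unbounded grid. Every deterministic DSIC and 1-SCP mechanism is dominated, on all bid vectors at once, by a *staircase auction*, which is itself DSIC and 1-SCP when blocks are unlimited. Under 2-SCP the staircase can be taken flat from its second slot on, and it then resists coalitions of every size. For integers, the tight bound is $k$. This bound fails for randomized mechanisms: with $n$ integer bids, every subset of which leads to at most $K$ expected allocations, the largest possible revenue is $\Theta(K\log(n/K))$ for $1\le K\le n/e^4$, even under SCP. Finally, non-trivial DSIC and 1-SCP mechanisms need infinite blocks if they are deterministic, if they are 2-SCP, or if consecutive positive grid points have bounded ratios. Otherwise, a block of size two can suffice.

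**Keywords:** Auctions · Transaction Fees · Collusion

## 1 Introduction

A blockchain's transaction fee mechanism (TFM) decides which transactions are processed, what their senders pay, and how much of the payment reaches the miner. The miner runs this auction, and can drop bids, forge bids and make side contracts with users. Roughgarden [9] asked which TFMs withstand such behavior. Chung and Shi [3] showed that with continuous bids, truthfulness and resistance to side contracts force the miner's revenue to be zero.

Gafni and Yaish [5] observed that integer fees escape this result. Their *good toy auction* (GTA) allocates every positive bid at a price of $1$ and burns nothing. They show that it is optimal up to a factor of $5$ per allocated bid among deterministic mechanisms, and exactly optimal among separable ones, whose rules treat each bid independently of the others. They also propose studying other steps between admissible bids. This leads to our question: *what is the most that a miner can earn on a given grid of fees?*

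### 1.1 Our Approach

We track how the miner's revenue changes when a single bid is added. For deterministic TFMs, this change is restricted enough to identify the optimal mechanisms on every grid.

**TFM desiderata.** Section 2 gives the model. Bids and valuations lie on an unbounded grid, whose gaps we call *ticks*. Mechanisms are individually rational and burn at most what they collect. We require that truthful bidding is dominant (DSIC), and that the miner cannot profit from a deviation together with at most $c$ users ($c$-SCP). A deviation may omit, reorder and forge bids.

**The structure of 1-SCP.** Our working tool is Theorem 3.2. In a deterministic mechanism, a user faces one price, and a coalition of that user and the miner faces another. The two prices lie within one tick. Additional bids can raise the coalition's price by no more than they raise the revenue.

**Optimality in the deterministic case.** A *staircase auction* has a uniform price that rises by at most one tick per allocated bid, and pays the miner one tick for each filled slot. Our main result, Theorem 4.3, shows that every deterministic DSIC and 1-SCP mechanism is dominated on all bid vectors by a single staircase auction. It also identifies the staircases that suffice for each $c\ge2$. For integers, it replaces the bound $5k$ of [5] by the tight bound $k$. When ticks strictly increase, no staircase dominates another. With $n$ correlated valuations, staircases can beat the best posted price by a factor approaching the harmonic number $H_n$, and by no more (Corollary 4.5).

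**Possibility and impossibility in the randomized case.** For integers, no randomized DSIC and 1-SCP mechanism earns more than the GTA on any bid vector. However, revenue need not be linear in the number of allocated bids: an SCP mechanism can gain a logarithmic factor (Theorem 5.2), and Theorem 5.3 gives a matching upper bound. Theorem 5.4 extends the need for infinite blocks to randomized mechanisms that are 2-SCP or whose grid has bounded ratios. Proposition 5.5 shows that some such condition is necessary.

Proofs that do not appear in the text are in Appendix A.

### 1.2 Related Work

The auction-theoretic study of fees begins with Lavi *et al.* [8], and Roughgarden [9] formalized its desiderata. Chung and Shi [3] introduced SCP, and proved the zero-revenue and finite-block impossibilities for continuous bids. Our Lemma 3.1 is their comparison of user and coalition incentives, carried out on a grid. Impossibilities for the weaker notion of off-chain-agreement (OCA) proofness are due to Gafni and Yaish [6] and Chung *et al.* [2].

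The closest work is [5, Sect. 4]. To our knowledge, its bounds are the best available for exactly incentive-compatible discrete TFMs with myopic agents. Tang and Yao [11] also impose a tick size, but use a long-run miner utility.

Shi *et al.* [10] study approximate incentive compatibility with continuous bids, and bound revenue through the influence of individual bids. They give an approximately incentive-compatible staircase mechanism, in which each confirmed bid raises the price and the revenue by $\epsilon$. We take the design and its name from them. What we add is its exact incentive compatibility on arbitrary grids, and the optimality of the resulting family. Our randomized auction uses a logit allocation rule, as Chen *et al.* [1] do to obtain Bayesian truthfulness and 1-SCP. Other works change the model, by assuming some honest users [12], requiring collusion to be incentive-compatible [4], or studying off-chain influence [7].

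## 2 Model

As in [5], transactions have equal size, each user has one transaction, and all agents are myopic. A *grid* is a set $G=\{0=g_0<g_1<\cdots\}$ with $g_t\to\infty$. Its *ticks* are $\delta_t=g_t-g_{t-1}$. The *integer grid* has $g_t=t$. Both bids and valuations lie in $G$, while payments may be real. We write $z^+=\max\{z,0\}$.

### 2.1 Transaction fee mechanism

**Allocation, payment and burning rules.** A TFM maps each finite bid vector $\mathbf b$ to an outcome, possibly at random. Bid $i$ is allocated with probability $x_i(\mathbf b)$ and pays $p_i(\mathbf b)$ in expectation, of which $\beta_i(\mathbf b)$ is burnt. The expected revenue and the expected number of allocated bids are
$$\mu(\mathbf b)=\sum_i\bigl(p_i(\mathbf b)-\beta_i(\mathbf b)\bigr),\qquad k(\mathbf b)=\sum_i x_i(\mathbf b).$$
The TFM is *non-trivial* if $k(\mathbf b)>0$ for some $\mathbf b$. A finite block size requires $k$ to be bounded.

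**Definition 2.1 (EPIR and EPBB).** A TFM is *ex-post individually rational* (EPIR) if unallocated bids pay nothing and allocated bids pay at most their bid. It is *ex-post burn balanced* (EPBB) if each burn lies between zero and the corresponding payment.

All TFMs in this paper are required to be EPIR and EPBB.

### 2.2 Actors

**Users.** A user with valuation $v_i$ has utility $v_ix_i(\mathbf b)-p_i(\mathbf b)$.

**Miner and coalitions.** A coalition consists of the miner and a possibly empty set $C$ of users. The other users are *outsiders*.

**Definition 2.2 (Joint utility).** A *deviation* is a vector $\mathbf b'$ that lists, in any order, some of the outsiders' bids, at most one bid for each member of $C$, and any number of fake bids. Its joint utility is
$$\mu(\mathbf b')+\sum_i\bigl(v_ix_i(\mathbf b')-p_i(\mathbf b')\bigr).$$
The sum is over the members' bids and the fake bids, and fake bids have $v_i=0$.

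Our upper bounds use only these deviations, so they remain valid if the miner has others. In our constructions, the protocol applies its rules to the bids that the miner submits, so each choice of block is such a deviation. Our randomized constructions assume that the miner cannot predict or bias the protocol's coins.

### 2.3 The TFM Desiderata

**Definition 2.3 (DSIC).** A TFM is *dominant strategy incentive-compatible* if, whatever the other bids are, bidding $v_i$ maximizes the utility of user $i$.

**Definition 2.4 (MMIC and SCP).** A TFM is *$c$-side-contract-proof* ($c$-SCP) if, for all bids of the outsiders, no coalition with $|C|\le c$ has a deviation that is better than honest behavior. It is SCP if this holds for all $c$. The case $c=0$ is *myopic miner incentive compatibility* (MMIC).

Thus 1-SCP includes MMIC. SCP implies OCA-proofness [6, Claim 3.3].

## 3 The Structure of 1-SCP Auctions

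We start with the effect of one bid. Fix $i$ and $\mathbf b_{-i}$. Let $\Delta x(t)$, $\Delta p(t)$ and $\Delta\mu(t)$ be the changes in $x_i$, $p_i$ and $\mu$ when $b_i$ moves from $g_{t-1}$ to $g_t$.

**Lemma 3.1.** *In a DSIC and 1-SCP TFM, possibly randomized, $\mu$ does not depend on the order of the bids, and*
$$0\le\mu(\mathbf b)-\mu(\mathbf b_{-i})\le p_i(\mathbf b).\tag{1}$$
*Moreover, $\Delta x(t)\ge0$, and both $\Delta p(t)$ and $\Delta p(t)-\Delta\mu(t)$ lie in $[g_{t-1}\Delta x(t),\,g_t\Delta x(t)]$. Consequently,*
$$\mu(\mathbf b)-\mu(\mathbf b_{-i})\le\sum_{t\ge1:\ g_t\le b_i}\delta_t\,\Delta x(t).\tag{2}$$

*Proof.* The miner can reorder the bids, omit $b_i$, or add $b_i$ as a fake bid at a cost of $p_i(\mathbf b)$. This gives the symmetry of $\mu$ and (1). In particular, a zero bid does not change $\mu$.

DSIC for the valuations $g_{t-1}$ and $g_t$ gives $g_{t-1}\Delta x(t)\le\Delta p(t)\le g_t\Delta x(t)$, and hence $\Delta x(t)\ge0$. The same comparison for the coalition of the miner and user $i$ replaces $p_i$ by $p_i-\mu$. Subtracting gives $\Delta\mu(t)\le\delta_t\Delta x(t)$, and summing gives (2). ∎

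We may now regard $\mu$ as a function of multisets. We write $(A,v)$ for the multiset $A$ with a bid $v$ added, and $h^m$ for $m$ copies of the bid $h$.

**Theorem 3.2 (Structure of 1-SCP).** *For every non-trivial deterministic DSIC and 1-SCP TFM, there are functions $0\le\gamma\le\pi$ on multisets such that a truthful user with valuation $v$ who faces the bids $A$ has utility $(v-\pi(A))^+$. With $\rho=\pi-\gamma$, they satisfy:*

- **(S1)** *$\mu(A,v)=\mu(A)+\min\{\rho(A),(v-\gamma(A))^+\}$ for all $v\in G$.*
- **(S2)** *No grid point lies strictly between $\gamma(A)$ and $\pi(A)$.*
- **(S3)** *Both $\mu$ and $\mu-\gamma$ are non-decreasing under inclusion.*
- **(S4)** *If the TFM is 2-SCP, then for each $h\in G$, the quantity $\mu(A,h,h)+2(h-\pi(A,h))^+$ is non-decreasing in $A$.*

*Proof.* Fix an order for $A$ and a position for the user. If the user is unallocated, then by (1) its joint utility with the miner is $\mu(A)$. The two could instead discard $A$ and submit a fixed vector in which the user's bid is allocated and all other bids are fake. This yields $v$ minus a constant. Hence all large bids are allocated.

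Let $g_t$ be the smallest allocated bid. By Lemma 3.1, the payment and the revenue can change only when the bid moves from $g_{t-1}$ to $g_t$. If $t=0$, set $\gamma=\pi=0$. Otherwise, set $\pi=\Delta p(t)$ and $\gamma=\Delta p(t)-\Delta\mu(t)$. Lemma 3.1 gives $g_{t-1}\le\gamma\le\pi\le g_t$. The utility formula, (S1) and (S2) follow.

For large $v$, the honest joint utility of the user and the miner is $v+\mu(A)-\gamma$. The miner can reorder and omit bids, so $\mu-\gamma$ is independent of the order and non-decreasing under inclusion. The same is true of $\mu$ by Lemma 3.1. Thus $\gamma$ depends only on the multiset, and by (S1) so does $\pi$. This proves (S3).

The quantity in (S4) is the honest joint utility of the miner and two users with valuation $h$. It is non-decreasing because this coalition can omit outsiders. ∎

We call $\pi$ the user's price and $\gamma$ the coalition's price. Their difference $\rho$ is the most that one more bid can add to the revenue.

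## 4 Optimal SCP TFMs via Staircases

We first define a family of auctions for unlimited blocks, and then show that it dominates all deterministic DSIC and 1-SCP mechanisms. Theorem 5.4 shows that unlimited blocks are necessary here.

### 4.1 The Staircase Auction

A *staircase* is a sequence $j=(j_1,j_2,\dots)$ of positive integers with $j_{m+1}-j_m\in\{0,1\}$. It is *short* if $j_m=j_2$ for all $m\ge2$. Put
$$r_m=g_{j_m},\qquad S_m=\delta_{j_1}+\dots+\delta_{j_m},\qquad S_0=0.$$
Let $k_j(\mathbf b)$ be the largest $m$ such that at least $m$ bids are $r_m$ or more, or $0$ if there is no such $m$.

**Definition 4.1 (Staircase auction).** Let $m=k_j(\mathbf b)$.

**Intended allocation rule:** allocate the $m$ highest bids, breaking ties by position.

**Payment rule:** each allocated bid pays $r_m$.

**Burning rule:** the miner receives $S_m/m$ from each payment, and the rest is burnt.

The auction is EPIR, and it is EPBB because $S_m\le mr_m$. A constant staircase is a *posted price* $g_t$, of which $g_{t-1}$ is burnt. The GTA is the case $t=1$ on the integer grid.

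**Theorem 4.2.** *Every staircase auction is DSIC, MMIC and 1-SCP. If the staircase is short, the auction is SCP.*

Intuitively, filling an extra slot requires an overbid of at least one tick, which costs as much as the slot pays. Vacating a slot saves each remaining winner at most the tick that the miner gives up. A single colluding user therefore cannot compensate the miner.

### 4.2 Revenue Bounds

**Theorem 4.3 (Staircases are optimal).** *On any grid, for every deterministic DSIC and 1-SCP TFM there is a staircase $j$ such that*
$$\mu(\mathbf b)\le\min\bigl\{S_{k_j(\mathbf b)},\,S_{k(\mathbf b)}\bigr\}\qquad\text{for every bid vector }\mathbf b.$$
*If the TFM is 2-SCP, then $j$ can be chosen to be short.*

The first term is the revenue of the staircase auction on $\mathbf b$. The second depends only on the number of bids that the given TFM allocates.

The difficulty is that a general TFM may raise or lower its prices in response to the bids, while the staircase must be fixed in advance. Our proof considers the revenue from $m$ high bids together with unlimited bids of at most $g_t$. We increase $m$ one step at a time, and increase $t$ whenever doing so adds no revenue. Theorem 3.2 implies that each step adds at most one tick, and the resulting path is the staircase.

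**Corollary 4.4.** *Consider deterministic DSIC and 1-SCP TFMs.*

1. *On the integer grid, $\mu(\mathbf b)\le k(\mathbf b)$ for all $\mathbf b$. The GTA attains equality.*
2. *If the ticks strictly increase, the pointwise maximal revenue functions are exactly those of the staircase auctions. Among $c$-SCP mechanisms, for any $c\ge2$, they are exactly those of the short staircases.*

The first part also has a direct proof. By MMIC, deleting all unallocated bids cannot lower the revenue, and by (2) each remaining bid adds at most $1$. The linear bound does not extend to all grids: for $g_t=2^t-1$, the staircase $j_m=m$ earns $2^k-1$ from $k$ allocated bids.

We next measure what is lost by using only posted prices. Let $H_n=\sum_{m=1}^n1/m$.

**Corollary 4.5.** *Draw $n$ valuations from a distribution on $G^n$, and let $P$ be the supremum of the expected revenue over constant staircases.*

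1. *If the valuations are i.i.d., every DSIC and 1-SCP TFM, possibly randomized, has expected revenue at most $P$.*
2. *For any distribution, every deterministic DSIC and 1-SCP TFM has expected revenue at most $H_nP$. No smaller factor holds for all grids and distributions.*

**Remark 4.6.** The proof of the bound $5k$ in [5] applies a characterization of OCA-proof mechanisms, and deduces that the marginal burn is nearly constant. That step needs more than 1-SCP. On the integer grid, the staircase $j_m=m$ is 1-SCP and burns $k^2-k$. It is not OCA-proof: with valuations $(3,3,3)$, dropping one user raises the total utility from $3$ to $4$. Our proofs do not use that characterization.

## 5 Superlinear Revenue via Randomization

On the integer grid, the bound $\mu\le k$ relies on the miner being able to forge losing bids for free. Under a lottery, every fake bid may have to pay. We use this to earn more than any constant amount per allocated bid.

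### 5.1 The Logit Auction

Fix $K\ge1$ and an integer $N\ge e^4K$. Put $\kappa=K/21$ and $V=\lfloor\frac14\ln(N/K)\rfloor\ge1$. Let $w(0)=0$, and let $w(v)=e^{4v}$ for $1\le v\le V$.

**Definition 5.1 (Logit auction).**

**Bid space:** the integer grid, with any number of bids. Put $\bar b_i=\min\{b_i,V\}$ and $Z=N+\sum_iw(\bar b_i)$.

**Allocation and payment rules:** each positive bid enters a lottery with two disjoint winning events. With probability $16\kappa w(\bar b_i)/Z$, it is allocated and pays $\bar b_i-\frac1{16}$. With probability $5\kappa/N$, it is allocated and pays $1$. A bid above $V$ that loses the lottery is still allocated, and pays $V$.

**Burning rule:** the miner receives a common fraction of the lottery payments, chosen so that $\mu(\mathbf b)=4\kappa\ln(Z/N)$. Everything else is burnt.

The two probabilities sum to at most $Ke^{4V}/N\le1$. The proof of the next theorem shows that the miner's fraction is at most $1$.

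### 5.2 Revenue Guarantees

Call a bid vector *$K$-light* if $k(\mathbf b')\le K$ for each of its subvectors $\mathbf b'$, including itself.

**Theorem 5.2.** *The logit auction is EPIR, EPBB, DSIC, MMIC and SCP. The vector of $N$ bids equal to $V$ is $K$-light, and its revenue is at least $\frac2{21}K\ln(N/K)$.*

This is optimal up to a constant factor, even among mechanisms that are only 1-SCP.

**Theorem 5.3.** *Consider a DSIC and 1-SCP TFM on the integer grid, possibly randomized. On every bid vector, its revenue is at most that of the GTA. On a $K$-light vector of $n$ bids, where $0<K\le n$, its revenue is at most $K(1+\ln(n/K))$.*

### 5.3 Finite Blocks

The need for infinite blocks is stated in [5] for deterministic mechanisms on the integer grid. We extend it in three directions.

**Theorem 5.4.** *A non-trivial DSIC and 1-SCP TFM has $\sup_{\mathbf b}k(\mathbf b)=\infty$ if any one of the following holds:*

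1. *it is deterministic;*
2. *the grid satisfies $\sup_{t\ge1}g_{t+1}/g_t<\infty$;*
3. *it is 2-SCP.*

The second case covers randomized mechanisms on integer and geometric grids. The conclusion can fail when none of the conditions holds.

**Proposition 5.5.** *On the grid with $g_t=2^{t^2}$ for $t\ge1$, there is a randomized DSIC, MMIC and 1-SCP TFM that never allocates more than two bids, and has positive expected revenue whenever some bid is positive.*

## 6 Discussion

**Randomized TFMs on general grids.** We identify the pointwise optimal randomized mechanism on the integer grid, and the optimal expected revenue for i.i.d. users on every grid. We do not know a randomized analogue of Theorem 4.3 for general grids.

**Valuations off the grid.** Like [5], we assume that valuations lie on the grid. A user whose valuation is less than a tick below a posted price can profitably collude with the miner. Coarsening only the bid space therefore does not give exact SCP.

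**Grids that admit finite blocks.** Theorem 5.4 and Proposition 5.5 leave open exactly how fast a grid must grow to admit a non-trivial DSIC and 1-SCP mechanism with finite blocks.

## A Proofs

### Proof of Theorem 4.2

If $k\ge1$ bids win, every losing bid is below $r_{k+1}$. Since the price rises by at most one tick, every losing bid is at most $r_k$.

*(The auction is DSIC.)* Fix $\mathbf b_{-i}$. Let $a\ge1$ be the largest integer such that at least $a-1$ of these bids are $r_a$ or more. The number of winners $k$ is always at most $a$, and it equals $a$ if $b_i\ge r_a$.

Suppose that $i$ wins and $k<a$. Then one of those $a-1$ bids loses. Hence $b_i\ge r_a$ and $k=a$, a contradiction. So if $i$ wins, it pays $r_a\le b_i$. If $b_i>r_a$, then $i$ wins, since losing bids are at most $r_a$. Truthful bidding thus yields $(v_i-r_a)^+$, and no bid yields more.

*(Coalitions.)* Let $k$ be the number of winners under honest behavior. The honest joint utility is
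$$U=S_k+\sum_{i\in C}(v_i-r_k)^+$$
if $k\ge1$, and $U=0$ otherwise. Consider a deviation with $k'$ winners. If $k'=0$ or $k'=k$, it yields at most $U$.

Suppose that $k'>k$. At most $k$ honest bids are $r_{k+1}$ or more. So at least $k'-k$ winners are fake bids, or members with valuation at most $g_{j_{k+1}-1}$. Each of them loses at least $g_{j_{k'}}-g_{j_{k+1}-1}$, which is at least $\delta_{j_m}$ for every $k<m\le k'$. The losses of $k'-k$ such winners cancel the additional revenue $S_{k'}-S_k$. If $k=0$, there are no other winners. If $k\ge1$, any other winning member gains at most $(v_i-r_k)^+$. Hence no coalition of any size profits.

Suppose that $1\le k'<k$. The revenue drops by $S_k-S_{k'}\ge r_k-r_{k'}$. At most $\min\{|C|,k'\}$ members win, and each gains at most $r_k-r_{k'}$ over its honest utility. So the deviation is unprofitable if $|C|\le1$ or $k'=1$. For a short staircase and $k'\ge2$, we have $r_k=r_{k'}$, and it is again unprofitable. ∎

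### Saturating with low bids

Fix a TFM as in Theorem 3.2. Let $L_t^n$ consist of $n$ copies of each of $g_0,\dots,g_t$, and define
$$\mu_t(A)=\lim_{n\to\infty}\mu(A,L_t^n)\in[0,\infty].$$
By (S3), this is the supremum of the revenue over all ways to add bids of at most $g_t$ to $A$. It is non-decreasing in $t$ and in $A$.

Suppose that $\mu_t(A)<\infty$. Along the sequence $(A,L_t^n)$, the function $\mu-\gamma$ is non-decreasing and bounded above, so $\gamma$ converges. By (S2), $\pi$ is then bounded by some grid point $v$. By (S1), $\mu+\rho$ equals $\mu(A,L_t^n,v)$ along the sequence, so it is non-decreasing and bounded. Hence $\gamma,\pi,\rho$ have finite limits, which we denote by $\gamma_t(A),\pi_t(A),\rho_t(A)$.

Property (S1) passes to the limit. So if $\mu_t$ is finite on one multiset, it is finite on all, and we then call $t$ *finite*. For finite $t$, properties (S2)–(S4) also pass to the limit. Moreover, for $s\le t$ and $A\subseteq A'$, property (S3) gives
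$$\gamma_t(A')-\gamma_s(A)\le\mu_t(A')-\mu_s(A).\tag{3}$$

**Lemma A.1.** *Let $t$ be finite, and let $A$ be a multiset.*

- **(a)** *$\gamma_t(A,v)\le\pi_t(A)$ for every $v\in G$.*
- **(b)** *If $\pi_t(A)\le g_{t+1}$, then $\rho_t(A)\le\delta_{t+1}$.*
- **(c)** *If $\mu_{t+1}(A)>\mu_t(A)$, then $\rho_t(A)\le\delta_{t+1}$ and $\mu_{t+1}(A)\ge\mu_t(A)+\rho_t(A)$. Also, $\pi_t(B)\le g_{t+1}$ for some $B$ obtained by adding zero or more copies of $g_{t+1}$ to $A$.*
- **(d)** *If $\mu_t(A)<\mu_{t+1}(A)<\infty$, then $\gamma_{t+1}(A)\le g_{t+1}$.*

*Proof.* (a) By (3) and (S1), $\gamma_t(A,v)\le\gamma_t(A)+\rho_t(A)$.

(b) By definition, $\mu_t(A,g_t)=\mu_t(A)$. So (S1) gives $\rho_t(A)=0$ or $\gamma_t(A)\ge g_t$.

(c) Add copies of $g_{t+1}$ to $A$ one at a time. The value of $\mu_t$ tends to $\mu_{t+1}(A)$, so it increases at some step. Let $B$ be the multiset just before the first increase. Then $\mu_t(B)=\mu_t(A)$, and (S1) gives $\gamma_t(B)<g_{t+1}$. By (S2), $\pi_t(B)\le g_{t+1}$. Therefore $\rho_t(B)\le\delta_{t+1}$ by (b), and
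$$\mu_{t+1}(A)\ge\mu_t(B,g_{t+1})=\mu_t(A)+\rho_t(B).$$
Finally, $\mu_t(A,v)\le\mu_t(B,v)$ for all $v$. Taking $v$ large in (S1) gives $\rho_t(A)\le\rho_t(B)$.

(d) For any multiset $D$, properties (S3) and (S1) give $\gamma(D,v)\le\max\{\gamma(D),v\}$. Add the bids of $L_{t+1}^n$ to $A$ one at a time. For large $n$, some step increases $\mu$. By (S1), $\gamma<g_{t+1}$ just before that step. From then on, $\gamma\le g_{t+1}$. Now let $n\to\infty$. ∎

### Proof of Theorem 4.3

If $\mu$ is identically zero, any constant staircase works. Otherwise, the TFM is non-trivial. We have $\mu_0(\emptyset)=0$, while $\mu_t(\emptyset)>0$ for large $t$. Let $t_0$ be the largest $t$ with $\mu_t(\emptyset)=0$.

*(Constructing a staircase.)* Fix $h\in G$ with $h\ge g_{t_0+3}$, and put $A_m=h^m$. For $m\ge0$, define
$$t_{m+1}=\begin{cases}t_m+1&\text{if }\mu_{t_m+1}(A_{m+1})=\mu_{t_m}(A_{m+1}),\\ t_m&\text{otherwise,}\end{cases}\qquad\qquad j_{m+1}=t_m+1.$$
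Then $j$ is a staircase. We prove by induction that
$$\mu_{t_m}(A_m)\le S_m,\tag{4}$$
and that at least one of the following holds for $t=t_m$:
$$\text{(I)}\quad\mu_{t+1}(A_m)>\mu_t(A_m),\qquad\qquad\text{(II)}\quad\gamma_t(A_m)\le g_t.$$

For $m=0$, both (4) and (I) hold by the choice of $t_0$. Assume the claim for $m$, and let $t=t_m$, which is finite by (4). In case (I), Lemma A.1(c) gives $\rho_t(A_m)\le\delta_{t+1}$. In case (II), property (S2) gives $\pi_t(A_m)\le g_{t+1}$, and Lemma A.1(b) gives the same bound. By (S1),
$$\mu_t(A_{m+1})\le S_m+\delta_{t+1}=S_{m+1}.$$
By the definition of $t_{m+1}$, this is (4) for $m+1$.

If $t_{m+1}=t$, then (I) holds for $m+1$ by definition. Otherwise $\mu_{t+1}(A_{m+1})=\mu_t(A_{m+1})$, so $t+1$ is finite, and we verify (II) for $m+1$.

- If (II) holds for $m$, then (3) and Lemma A.1(a) give
$$\gamma_{t+1}(A_{m+1})\le\gamma_t(A_{m+1})\le\pi_t(A_m)\le g_{t+1}.$$
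- If (I) holds for $m$, then Lemma A.1(c) and (S1) give
$$\mu_{t+1}(A_m)\ge\mu_t(A_m)+\rho_t(A_m)\ge\mu_t(A_{m+1})=\mu_{t+1}(A_{m+1}).$$
By (3) and Lemma A.1(d), $\gamma_{t+1}(A_{m+1})\le\gamma_{t+1}(A_m)\le g_{t+1}$.

This completes the induction.

*(Domination for bids up to $h$.)* Let all bids of $\mathbf b$ be at most $h$, and let $m=k_j(\mathbf b)$. All but the $m$ highest bids are below $g_{j_{m+1}}$, and hence are at most $g_{t_m}$. By (S1), raising the $m$ highest bids to $h$ does not lower the revenue. Thus
$$\mu(\mathbf b)\le\mu_{t_m}(A_m)\le S_m.$$

Next, let $W$ be the multiset of the $k=k(\mathbf b)$ bids that the given TFM allocates. A miner who faces only $W$ can recreate $\mathbf b$ with fake bids. These are unallocated, so they cost nothing. By MMIC, (S1) and (4),
$$\mu(\mathbf b)\le\mu(W)\le\mu(A_k)\le\mu_{t_k}(A_k)\le S_k.$$

*(Removing the dependence on $h$.)* The first term $j_1=t_0+1$ does not depend on $h$. So there are finitely many possible prefixes of each length. By König's lemma, there is a staircase each of whose prefixes occurs for infinitely many $h$. For a vector of $n$ bids, the asserted bound involves only $j_1,\dots,j_n$. Choosing an $h$ that has this prefix and exceeds all the bids proves the bound.

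*(The 2-SCP case.)* Keep $h,t_0,t_1$ as above, and put $t=t_1$ and $g=g_{t+1}$. Note that $h\ge g_{t+2}$. We first show that for all $A$ and $v$,
$$\pi_t(A,h)\le g\quad\Longrightarrow\quad\pi_t(A,h,v)\le g.\tag{5}$$
Suppose that $\pi_t(A,h)\le g$, but $\pi'=\pi_t(A,h,v)>g$. Lemma A.1(a) gives $\gamma_t(A,h,v)\le g$. By (S2), $\gamma_t(A,h,v)=g$ and $\pi'\le g_{t+2}\le h$. Since $h\ge\pi_t(A,h)$, property (S1) gives $\mu_t(A,h,h)\ge\mu_t(A,h,v)$. Applying (S4) to $A\subseteq(A,v)$, we obtain
$$\begin{aligned}2(\pi'-g)&\le\mu_t(A,v,h,h)-\mu_t(A,h,h)\\&\le\mu_t(A,v,h,h)-\mu_t(A,h,v)\le\rho_t(A,h,v)=\pi'-g.\end{aligned}$$
This contradicts $\pi'>g$, and proves (5).

There is a multiset $B$, consisting of $h$ and copies of $g$, with $\pi_t(B)\le g$. If (I) holds for $m=1$, this is Lemma A.1(c). If (II) holds, take $B=A_1$. By (5), $\pi_t(D)\le g$ for all $D\supseteq B$. So (S1) gives $\mu_t(D,v)\le\mu_t(D,g)$ for all such $D$ and all $v$. Replacing bids by $g$ one at a time, we find that every multiset $E$ satisfies
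$$\mu_t(E)\le\mu_t(B,E)\le\mu_t(B,g^{|E|})\le\mu_{t+1}(A_1).$$

Now let $m\ge1$. If $\rho_t(A_m)>0$, then for large $v$,
$$\mu_t(A_m)<\mu_t(A_m,v)\le\mu_{t+1}(A_1)\le\mu_{t+1}(A_m).$$
By Lemma A.1(c), we conclude that $\rho_t(A_m)\le\delta_{t+1}$ for all $m\ge1$. Hence (4) remains true if we redefine $t_m=t_1$ for all $m\ge1$, which makes $j$ short. The domination argument applies to this staircase, as it relies only on (4). König's lemma then yields a short staircase. ∎

### Proof of Corollary 4.4

On the integer grid $S_k=k$, which proves the first part.

For the second part, by Theorems 4.2 and 4.3 it suffices to show that no staircase $j'$ dominates a different staircase $j$. Let $m$ be the first index at which they differ, and consider $m$ bids equal to $g_{j_m}$. The staircase $j$ earns $S_{m-1}+\delta_{j_m}$. If $j'_m>j_m$, then $j'$ earns $S_{m-1}$. If $j'_m<j_m$, it earns $S_{m-1}+\delta_{j'_m}$. Both amounts are smaller. ∎

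### Proof of Corollary 4.5

Let $n_t$ be the number of valuations that are at least $g_t$. Then $P=\sup_{t\ge1}\delta_t\,\mathbb E[n_t]$.

*(I.i.d. valuations.)* Add the bids one at a time and apply (2). The weights $\Delta x(t)$ for bid $i$ are non-negative, sum to at most $1$, and depend only on the earlier bids. So bid $i$ adds at most $\sup_t\delta_t\Pr[v_i\ge g_t]=P/n$ in expectation.

*(General distributions.)* By Markov's inequality, a staircase has expected revenue
$$\sum_{m=1}^n\delta_{j_m}\Pr[n_{j_m}\ge m]\le\sum_{m=1}^n\frac Pm=H_nP.$$
Theorem 4.3 extends this bound to all deterministic DSIC and 1-SCP TFMs.

For tightness, let $\delta_t=\lambda^t$ with $\lambda\ge2$. For each $s=1,\dots,n$, with probability $1/(s\lambda^s)$ let $s$ users have valuation $g_s$ and the others $0$. With the remaining probability, let all valuations be $0$. The staircase $j_m=m$ earns at least $\sum_{s}\lambda^s/(s\lambda^s)=H_n$. The posted price $g_t$ earns at most $\lambda^t\sum_{s\ge t}\lambda^{-s}=\lambda/(\lambda-1)$. Now let $\lambda\to\infty$. ∎

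### Proof of Theorem 5.2

EPIR is immediate. We check the other properties in turn.

*(Reduction to values at most $V$.)* Consider a bid $b$ with valuation $v$ that wins the lottery with probability $x$. Its utility exceeds that of the bid $\min\{b,V\}$ with valuation $\min\{v,V\}$ by
$$x(v-V)^++\mathbf 1[b>V]\,(1-x)(v-V)\le(v-V)^+.$$
Equality holds when $b=v$. Truncating the bid affects neither the other bids' outcomes nor the revenue. So for the incentive properties, we may assume that all bids and valuations are at most $V$. A positive bid $b$ with valuation $v$ then has utility
$$\kappa\left[\frac{w(b)\bigl(1+16(v-b)\bigr)}{Z}+\frac{5(v-1)}N\right].\tag{6}$$

*(The auction is DSIC.)* If $v=0$, then (6) is negative. If $v\ge1$, truthful bidding has positive utility, and the second term in (6) is the same for all positive bids. Let $Y$ be $N$ plus the total weight of the other bids, so that $Y\ge w(v)$. For $b=v$, the first term is at least $w(v)/(2Y)$. For $b>v$, it is negative. For $b=v-d$ with $d\ge1$, it is at most $w(v)e^{-4d}(1+16d)/Y<w(v)/(2Y)$.

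*(The auction is MMIC and SCP.)* We first prove an inequality. Let $X$ be an integer-valued random variable with finite support, let $0\le a\le\Pr[X=0]$, and put $q=\mathbb E[e^{4X}]$. Then
$$4\bigl(\ln q-4\,\mathbb E[X]\bigr)\ge a\,(1/q-1).\tag{7}$$
To see this, let $\psi(z)=z-1-\ln z\ge0$. The left side equals $4\,\mathbb E[\psi(e^{4X}/q)]$.

- If $q\ge1$, the right side is non-positive.
- If $q\le\frac12$, the left side is at least $4a\,\psi(1/q)$. This suffices, because $\ln z\le\frac34(z-1)$ for $z\ge2$.
- If $\frac12<q<1$, use the inequality $X\le e^{4X}-1$, which holds for integers. It gives $\mathbb E[X]\le q-1$. Also, $\ln q\ge-2(1-q)$. So the left side is at least $8(1-q)\ge1/q-1$.

Next, for $y,s\ge0$, define
$$\Psi(y,s)=4\ln\Bigl(1+\frac{y+s}N\Bigr)+\frac{s}{N+y+s}.$$
Differentiation gives $\partial_y\Psi\ge0$ and $0\le\partial_s\Psi\le5/N$. Let $y$ be the total weight of the outsiders, and let $s=\sum_{i\in C}w(v_i)$. The honest joint utility, divided by $\kappa$, is
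$$U=\Psi(y,s)+\frac5N\sum_{i\in C}(v_i-1)^+.$$

Consider a deviation that keeps outsiders of total weight $y'\le y$. Let $T$ be the set of positive bids that are fake or belong to members, and suppose that $z$ of them have valuation $0$. Put
$$s'=\sum_{i\in T}e^{4b_i},\qquad s''=\sum_{i\in T}e^{4v_i}\le s+z,\qquad Z'=N+y'+s'.$$
Let $X$ equal $v_i-b_i$ with probability $e^{4b_i}/Z'$ for each $i\in T$, and equal $0$ with the remaining probability $a=(N+y')/Z'$. Then $q=(N+y'+s'')/Z'$, and (7) gives
$$\Psi(y',s'')-\Psi(y',s')=4\ln q+a(1-1/q)\ge16\,\mathbb E[X].$$
By (6), the joint utility of the deviation, divided by $\kappa$, is
$$\begin{aligned}\Psi(y',s')+16\,\mathbb E[X]+\frac5N\sum_{i\in T}(v_i-1)&\le\Psi(y',s'')+\frac5N\sum_{i\in T}(v_i-1)\\&\le\Psi(y,s)+\frac{5z}N+\frac5N\sum_{i\in T}(v_i-1)\le U.\end{aligned}$$

*(The auction is EPBB.)* Apply the last inequality with no real users. It shows that $4\kappa\ln(Z/N)$ is at most the expected total of the lottery payments. So the miner's fraction lies in $[0,1]$.

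*(Revenue.)* With at most $N$ bids, none above $V$, the expected number of allocated bids is at most $16\kappa+5\kappa=K$. With $N$ bids equal to $V$, the revenue is
$$4\kappa\ln(1+e^{4V})\ge16\kappa V\ge2\kappa\ln(N/K).$$
The last step uses $\lfloor u\rfloor\ge u/2$ for $u\ge1$. ∎

### Proof of Theorem 5.3

By (2), removing bid $i$ lowers the revenue by at most $x_i(\mathbf b)\le1$. Removing a zero bid does not lower it at all. So $\mu(\mathbf b)$ is at most the number of positive bids, which is the revenue of the GTA.

For a $K$-light vector, repeatedly remove a bid with the smallest allocation probability. When $m$ bids remain, that probability is at most $\min\{1,K/m\}$. Hence
$$\mu(\mathbf b)\le\sum_{m=1}^n\min\{1,K/m\}\le\int_0^n\min\{1,K/z\}\,dz=K\bigl(1+\ln(n/K)\bigr).\qquad∎$$

### Proof of Theorem 5.4

*(Case 1.)* For $|A|=n-1$, property (S3) and Theorem 4.3 give
$$\gamma(A)\le\gamma(\emptyset)+\mu(A)\le\gamma(\emptyset)+S_{n-1}.$$
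By (S2), $\pi(A)$ is bounded over all such $A$. For large $h$, every user in $h^n$ therefore has positive utility, so $k(h^n)=n$.

*(Cases 2 and 3.)* Let $c=1$ in case 2, and $c=2$ in case 3. Let $\xi>0$ be the supremum, over all bid vectors, of the total allocation probability of at most $c$ bids. Write $M_n=\mu(h^n)$. All asymptotics below are for fixed $n$, as $h\to\infty$ in $G$.

Consider $n\ge c$ users with valuation $h$, and a set $C$ of $c$ of them. For each $\varepsilon>0$, the coalition can submit a fixed vector, without outsiders, in which its members have total allocation probability at least $\xi-\varepsilon$. The cost of doing so does not depend on $h$. Hence
$$M_n+\sum_{i\in C}\bigl(h\,x_i(h^n)-p_i(h^n)\bigr)\ge\xi h-o(h).\tag{8}$$
Since $\sum_{i\in C}x_i(h^n)\le\xi$, it follows that
$$\sum_{i\in C}p_i(h^n)\le M_n+o(h).\tag{9}$$

We show by induction on $n$ that $M_n=o(h)$. We have $M_0=0$. Put $D=M_n-M_{n-1}$.

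In case 2, let $\Lambda=\sup_{t\ge2}\delta_t/g_{t-1}<\infty$. For $t\ge2$, Lemma 3.1 gives
$$\Delta\mu(t)\le\delta_t\Delta x(t)\le\Lambda\bigl(\Delta p(t)-\Delta\mu(t)\bigr).$$
It also gives $\Delta\mu(1)\le g_1$ and $\Delta p(1)-\Delta\mu(1)\ge0$. Summing over $t$ and using (9),
$$D\le g_1+\Lambda\bigl(p_i(h^n)-D\bigr)\le\Lambda M_{n-1}+o(h).$$

In case 3, first take $n=1$. DSIC gives $p_1(h)\le p_1(v)+h\,(x_1(h)-x_1(v))$ for every fixed $v$. Since $x_1$ is monotone and bounded, $M_1\le p_1(h)=o(h)$. For $n\ge2$, inequalities (1) and (9) give $2D\le M_n+o(h)$, that is, $D\le M_{n-1}+o(h)$.

So $M_n=o(h)$ in both cases. Now (8) gives $\sum_{i\in C}x_i(h^n)\ge\xi-o(1)$. Averaging over $C$ yields $k(h^n)\ge n\xi/c-o(1)$. As $n$ is arbitrary, $k$ is unbounded. ∎

### Proof of Proposition 5.5

Let $a_t=1-2^{-t}$ for $t\ge0$. Put $W_0=0$, and for $t\ge1$ put
$$P_t=(a_t-a_{t-1})g_t,\qquad Q_t=\sum_{s=1}^t(a_s-a_{s-1})g_{s-1},\qquad R_t=P_t-Q_t,\qquad W_t=a_tg_t-Q_t.$$
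We have $P_t=2^{t^2-t}\ge2g_{t-1}$ and $Q_t\le g_{t-1}$. Therefore $R_1=1$, and
$$W_{t-1}\le g_{t-1}\le R_t\le W_t.\tag{10}$$
As a function of $\ell$, the expression $a_\ell g_t-Q_\ell$ has increments $(a_\ell-a_{\ell-1})(g_t-g_{\ell-1})$. It is thus maximized at $\ell=t$, and
$$a_\ell g_t-Q_\ell\le W_t\qquad\text{for all }\ell\ge1,\ t\ge0.\tag{11}$$

*(The mechanism.)* If no bid is positive, nothing is allocated. Otherwise, let $g_\ell$ be the highest bid.

- If the highest bid is unique, it is allocated with probability $a_\ell$, at the price $P_\ell/a_\ell\le g_\ell$. The burn is set so that the expected revenue is $R_\ell\le P_\ell$.
- If there is a tie, then with probability $a_\ell$ a uniformly random pair of the highest bids is allocated, and both pay $g_\ell$. The burn is set so that the expected revenue is $W_\ell\le2a_\ell g_\ell$.

The mechanism is EPIR and EPBB, allocates at most two bids, and has positive expected revenue in both cases.

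*(The mechanism is DSIC.)* Consider a user with valuation $g_t$. An overbid $g_\ell$ that ties or loses yields at most $0$. As the unique highest bid, it yields $a_\ell g_t-P_\ell\le0$.

If some other bid is at least $g_t$, then truthful bidding and underbidding both yield $0$. Otherwise, for $t\ge1$, truthful bidding yields $a_{t-1}g_t$, while an underbid wins with probability at most $a_{t-1}$.

*(The mechanism is MMIC and 1-SCP.)* Let the colluding user have valuation $g_t$, with $t=0$ if the miner acts alone. If no outsider bids above $g_t$, the honest joint utility is $W_t$. Otherwise it is $R_s$ or $W_s$, according to whether the highest outside bid $g_s$ is unique or tied. By (10), the honest joint utility is at least:

- $W_t$;
- $R_\ell$, if some outsider bids $g_\ell$;
- $W_\ell$, if two outsiders bid $g_\ell$.

A deviation without positive bids yields $0$. Consider a deviation whose highest bid is $g_\ell>0$.

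If this bid is unique and belongs to an outsider, the coalition obtains $R_\ell$. If it is unique and belongs to the coalition, the coalition obtains at most $a_\ell g_t-Q_\ell\le W_t$, by (11).

If there is a tie that includes at most one outsider, the coalition owns at least half of the tied bids. It pays at least $a_\ell g_\ell$ in expectation, and its user wins with probability at most $a_\ell$. So it obtains at most
$$W_\ell-a_\ell g_\ell+a_\ell g_t=a_\ell g_t-Q_\ell\le W_t.$$

If the tie includes at least two outsiders, the coalition obtains at most $W_\ell+a_\ell(g_t-g_\ell)^+$. By (11), this is at most $\max\{W_\ell,W_t\}$.

In every case, the deviation yields no more than honest behavior. ∎
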